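\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sigmin}{\sigma_{\min}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}

\title{Learning two-layer decoders in polynomial time\\ from bursts of latent Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced simulators for a diffusion on a $d$-dimensional manifold are built from bursts of simulation, and neural charts are expected to remove their exponential cost in~$d$. Yet fitting even a two-layer network to independent samples is cryptographically hard. We show that the dynamics can remove this obstruction.

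Suppose first that the latent coordinates are observed and follow a known, well-conditioned, reversible Ornstein--Uhlenbeck process in equilibrium. From the endpoints of bursts, or from one passive trajectory, a spectral algorithm matches up to $\eps$ the $L^2$ error of the best decoder of Barron norm at most~$B$, in time polynomial in the dimensions, $B$ and $1/\eps$. This covers two-layer networks of any width with polynomial total weight and arbitrary Lipschitz activations, and it tolerates noise and misspecification. If learning with errors is hard, no polynomial-time algorithm does the same from independent landmarks, even when they carry unbiased noisy labels for the drift and the covariance.

Suppose next that the latent coordinates are hidden and follow an overdamped Langevin equation with isotropic noise. Assume that the potential and the well-conditioned decoder are smooth two-layer networks of polynomial size on all of $\R^d$, and that exact bursts can be restarted from visited states. We then recover both in polynomial time, in $C^2$ on a prescribed ball and up to an orthogonal change of coordinates. Mean exit times from local equilibrium are reproduced with small relative error, even when they are exponentially long.
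\end{abstract}

\section{Introduction}\label{sec:intro}

When a stochastic system in $\R^D$ is confined to a manifold of dimension~$d$, one would like to replace it by a $d$-dimensional SDE and a decoder $\phi:\R^d\to\R^D$, both learned from short runs of the full model. ATLAS~\cite{CM,YYM} does so with local linear charts. For accuracy $O(\delta\log(1/\delta))$ in the stationary law, the guarantee in~\cite{CM} uses $O(\delta^{-d})$ landmarks and an ensemble of bursts at each. Hill and Ye~\cite{HY} propose to escape this exponential growth with a single neural chart. They summarize the bursts at a landmark $x$ by the ambient drift $b(x)$ and covariance $\Lambda(x)$, and use the range of $\Lambda(x)$ as a label for the tangent space. Three questions remain after their analysis:
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{Sample size.} For charts of smoothness $n$, their risk bound from $m$ landmarks is $m^{-2(n-1)/(2(n-1)+d)}$ up to logarithms, which still requires $m$ exponential in~$d$. Can polynomially many bursts suffice?
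\item \textbf{Computation.} The bound concerns an exact minimizer of a nonconvex objective, with the latent coordinates supplied by an oracle. Does observing the dynamics make a good chart easier to \emph{find}?
\item \textbf{Long time scales.} Convergence of the learned dynamics is conditional on $W^{2,\infty}$ convergence of the chart, and holds on a fixed horizon. Can an algorithm deliver this convergence, together with metastable passage times?
\end{enumerate}

Smoothness alone cannot settle the first question, so some structure must be assumed. The classical choice is Barron's class of two-layer networks, where estimation needs only polynomially many samples~\cite{Barron}. The difficulty then moves to the second question. From independent Gaussian inputs, one noisy periodic neuron is as hard to learn as lattice problems~\cite{SZB}, and two-layer generators are hard for statistical query algorithms~\cite{CLL}. Fully polynomial time has recently been reached for positive combinations of ReLUs, with signed combinations left open~\cite{DDWZ}.

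More is known when the learner chooses the inputs. ReLU networks can be learned from exact queries~\cite{CKM}, and networks with general activations can be learned when their weight directions are nearly orthogonal~\cite{FVD} or separated~\cite{Liu}. When the target need not be a network, the best bound we know for competing with a single ReLU is $\operatorname{poly}(d)\,2^{\operatorname{poly}(1/\eps)}$, even with queries~\cite{DKKTZ}. On the Boolean cube, passive dynamics are known to help with DNF formulas~\cite{BMOS} and Markov random fields~\cite{GMM}.

Our starting point is that a Gaussian latent state is a sum of many small independent increments, and a plane wave $e^{i\omega\cdot z}$ is a \emph{product} over them. A Barron function therefore has small nuclear norm across every cut between earlier and later increments, and can be compressed one increment at a time. Each compression needs one Gram matrix. By reversibility, this matrix is a correlation between the two ends of a burst.

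Sequential compression of this kind is the tensor-train SVD~\cite{Os}. It is used in the tomography of matrix product states~\cite{Cramer}, including its agnostic form~\cite{Bakshi}, and inputs sharing a block of variables already drive the algorithm of~\cite{KM}. What we add is the choice of time increments as the tensor factors. This makes every Barron function compressible, and makes the necessary pairs available without queries.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item For observed latent coordinates following a known stationary reversible Ornstein--Uhlenbeck process, a polynomial-time algorithm that competes with the whole Barron ball (Theorem~\ref{thm:main}). It needs no bound on the width and no separation or sign condition. Its output is an efficiently evaluable polynomial, not a two-layer network. Since queries can simulate its data, it also replaces the exponential dependence on $1/\eps$ quoted above by a polynomial one, for bounded labels.
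\item A separation: if learning with errors is hard, the same task cannot be solved in polynomial time from independent landmarks with unbiased noisy labels $(x,b,\Lambda)$ (Theorem~\ref{thm:hard}).
\item For a hidden chart and Langevin dynamics with isotropic noise, both given globally by smooth two-layer networks, a polynomial-time algorithm that uses exact restartable bursts (Theorem~\ref{thm:chart}). It attains $W^{2,\infty}$ accuracy, and relative accuracy for mean exit times from local equilibrium (Corollary~\ref{cor:mfpt}).
\end{enumerate}

\noindent\textbf{Outline.}
Section~\ref{sec:setting} fixes the function classes and the data. Section~\ref{sec:pairs} gives the spectral algorithm and Section~\ref{sec:hard} the lower bound. Section~\ref{sec:chart} treats hidden charts, and Section~\ref{sec:disc} lists what remains open.

\section{Charts, Networks and Burst Data}\label{sec:setting}

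Throughout, $X_t=\phi(Z_t)$, where $Z$ is a diffusion in $\R^d$, $d\ge2$, driven by a Brownian motion~$W$. If $Z$ has generator $\mathcal L$ and local covariance $\Sigma$, It\^o's formula gives
\begin{equation}\label{eq:ito}
b=\mathcal L\phi,\qquad \Lambda=D\phi\,\Sigma\,D\phi^\top .
\end{equation}
We write $\gamma=N(0,I_d)$, and $C$ for absolute constants. Running times count real arithmetic operations, with Gaussian sampling and eigendecomposition as primitives of polynomial cost. The accuracy $\eps$ and the failure probability $p$ lie in $(0,1)$, and all size parameters are at least one.

\subsection{The Barron class}

For a real function $g(z)=\int e^{i\omega\cdot z}\,dm(\omega)$, with $m$ a complex measure, put
\[
\norm g_{\cB}=\int(1+|\omega|)\,d|m|(\omega).
\]
Let $\cF(B)$ consist of those $f$ which, for every $\eps\in(0,1)$, lie within $\eps$ in $L^2(\gamma)$ of some $g$ with $\norm g_{\cB}\le B\eps^{-2}$.

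\begin{lem}[Networks of any width]\label{lem:net}
Let $f(z)=\sum_j a_j\sigma_j(w_j\cdot z)$, where $|w_j|=1$, each $\sigma_j$ is $1$-Lipschitz with $|\sigma_j(0)|\le1$, and $\sum_j|a_j|\le S$. Then $f\in\cF(CS^3)$.
\end{lem}

\begin{proof}
Let $s=\eps/(CS)$. Mollify $\sigma_j$ at scale $s$ and cut it off smoothly between $|t|=1/s$ and $|t|=2/s$. The result $\tilde\sigma_j$ is within $\eps/S$ of $\sigma_j$ in $L^2(N(0,1))$ and has $H^2(\R)$ norm $O(s^{-3/2})$. By Cauchy--Schwarz and Plancherel, $\tilde\sigma_j(w_j\cdot z)$ has Barron norm $O(s^{-3/2})$. Now sum over~$j$.
\end{proof}

\subsection{Bursts and labelled landmarks}

Sections~\ref{sec:pairs} and~\ref{sec:hard} concern a Monge patch $\phi(z)=(z,f(z))$, the form of the test surfaces in~\cite{HY}, so that the latent state is observed. The coordinates of $f$ can be learned separately, and we take $f$ scalar until Corollary~\ref{cor:sim}.

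\begin{assumption}[Gaussian latent dynamics]\label{ass:ou}
The process $Z$ is the stationary solution of
\[
dZ_t=-AZ_t\,dt+(2A)^{1/2}\,dW_t ,
\]
where $A$ is known and symmetric, with $K^{-1}I\preceq A\preceq KI$. An observation at time $t$ consists of $Z_t$ and a reading $Y_t$. Given the latent path the readings are independent, the law of $Y_t$ depends only on $Z_t$, and its mean is $f(Z_t)$.
\end{assumption}

Every nondegenerate reversible Ornstein--Uhlenbeck process has this form after whitening. Its invariant law is $\gamma$, and $\E[Z_\tau Z_0^\top]=e^{-\tau A}$. We compare two kinds of data.
\begin{itemize}[leftmargin=*]
\item A \emph{burst of duration $\tau$} is an independent copy of $(Z_0,Y_0,Z_\tau,Y_\tau)$.
\item A \emph{labelled landmark} is an independent copy of $(Z_0,Y_0)$, with estimates of $b$ and $\Lambda$ at that point which are unbiased given $Z_0$.
\end{itemize}

\section{Decoders from the Endpoints of Bursts}\label{sec:pairs}

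Assume for now that $|Y_t|\le1$. Given $B$, $\eps$ and $p$, set
\begin{equation}\label{eq:par}
\delta=\Bigl(\frac{\eps^2}{18B}\Bigr)^4,\qquad
n=1+\Bigl\lceil\frac{K^2}{\delta}\log\frac1\delta\Bigr\rceil,\qquad
\theta=\frac{\eps^2}{36nB},\qquad
N=\Bigl\lceil\frac{3n(d+1)^2}{p\,\theta^8}\Bigr\rceil .
\end{equation}

\subsection{Splitting the latent state into increments}

Let $\Gamma_t=e^{-t\delta A/K}$ for $0\le t<n$, let $\Gamma_n=0$, and put $C_t=\Gamma_{t-1}-\Gamma_t$. Then
\begin{equation}\label{eq:C}
0\preceq C_t\preceq\delta I,\qquad \sum_{s>t}C_s=\Gamma_t,\qquad \sum_{t=1}^nC_t=I .
\end{equation}
For $t=n$ the upper bound follows from the choice of~$n$. Let $\xi=(\xi_1,\dots,\xi_n)$ consist of independent standard Gaussian vectors in $\R^d$, and define
\[
z(\xi)=\sum_{t=1}^nC_t^{1/2}\xi_t\sim\gamma,\qquad F(\xi)=f(z(\xi)).
\]
Norms and inner products of functions of $\xi$ are those of $L^2$. A \emph{$t$-twin} is a pair $(\xi',\xi'')$ of such arrays whose first $t$ entries are independent and whose remaining entries coincide.

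\begin{lem}[Bursts are twins]\label{lem:twin}
For $1\le t<n$, one burst of duration $t\delta/K$ can be turned in polynomial time into a $t$-twin with readings $Y',Y''\in[-1,1]$ such that
\[
\E[Y'Y''\mid\xi',\xi'']=F(\xi')F(\xi'').
\]
For $t=n$, the starting points of two bursts suffice.
\end{lem}

\begin{proof}
For a $t$-twin, $(z(\xi'),z(\xi''))$ is Gaussian with marginals $\gamma$ and cross-covariance $\Gamma_t$, by~\eqref{eq:C}. This is also the law of the two observed latent points. Draw $(\xi',\xi'')$ from its Gaussian conditional law given those two points, using fresh randomness. The identity follows from the conditional independence of the readings.
\end{proof}

\subsection{Sequential compression}

Algorithm~\ref{alg} builds a vector $\varphi_t$ of functions of $\xi_1,\dots,\xi_t$. By induction, the entries of $u_t$ are exactly orthonormal, and so are those of $\varphi_t$, whatever the sampling errors. If some $\varphi_t$ is empty, the output is zero.

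\begin{algorithm}[ht]
\caption{Decoder from burst endpoints}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\varphi_0=1$.
\FOR{$t=1,\dots,n$}
\STATE Form the candidate features $u_t=\varphi_{t-1}\otimes(1,\xi_t)$.
\STATE Let $\hat G_t$ be the symmetrized average of $Y'Y''u_t(\xi')u_t(\xi'')^\top$ over $N$ fresh $t$-twins.
\STATE Let the columns of $U_t$ be orthonormal eigenvectors of $\hat G_t$ for the eigenvalues at least $2\theta^2$, keeping at most $\theta^{-2}$ of them. Set $\varphi_t=U_t^\top u_t$.
\ENDFOR
\STATE For $N$ fresh observations $(Z_0,Y_0)$, draw $\xi$ given $z(\xi)=Z_0$. Let $\hat c$ be the average of $Y_0\varphi_n(\xi)$, and set $\hat F=\hat c^\top\varphi_n$.
\STATE Draw and store $M=\lceil108/(p\eps^2)\rceil$ standard Gaussian arrays $\zeta^j$. Return
\[
\hat f(z)=\frac1M\sum_{j=1}^M\hat F(\xi^j(z)),\qquad \xi^j_t(z)=\zeta^j_t+C_t^{1/2}\bigl(z-z(\zeta^j)\bigr).
\]
\end{algorithmic}
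\end{algorithm}

Condition on the data used before step $t$, and define
\[
m_t(\xi_{>t})=\E[Fu_t\mid\xi_{>t}],\qquad G_t=\E[m_tm_t^\top].
\]
The two members of a $t$-twin are independent given their shared entries, so Lemma~\ref{lem:twin} gives $\E\hat G_t=G_t$. Bessel's inequality gives $\operatorname{Tr}G_t\le\norm F^2\le1$. The next lemma shows that the part of $F$ lost by the algorithm is nearly orthogonal to all plane waves of moderate frequency at once.

\begin{lem}[The residual and plane waves]\label{lem:res}
Suppose that $\norm{\hat G_t-G_t}_{\mathrm{op}}\le\theta^2$ for all $t$. Let $F^\perp$ be the component of $F$ orthogonal to the entries of $\varphi_n$, and let $e_\omega(\xi)=e^{i\omega\cdot z(\xi)}$. Then
\[
|\langle F^\perp,e_\omega\rangle|\le2n\theta+\delta^{1/4}|\omega|\qquad\text{for all }\omega\in\R^d .
\]
\end{lem}

\begin{proof}
Let $P_t$ and $Q_t$ be the orthogonal projections onto $\operatorname{span}(\varphi_t)\otimes L^2(\xi_{>t})$ and $\operatorname{span}(u_t)\otimes L^2(\xi_{>t})$. The ranges of $I=P_0,Q_1,P_1,\dots,Q_n,P_n$ decrease. Hence the successive differences are mutually orthogonal projections, and
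\[
F^\perp=TF+\sum_{t=1}^n(Q_t-P_t)F,\qquad T=\sum_{t=1}^n(P_{t-1}-Q_t).
\]
We bound the two parts using the factorization $e_\omega=\prod_t\exp(i\omega\cdot C_t^{1/2}\xi_t)$.

\smallskip
\noindent\textbf{(i) Nonlinearity within one increment.}
The range of $P_{t-1}-Q_t$ contains only functions whose Hermite expansion in $\xi_t$ starts at degree two. Put $v_t=\omega^\top C_t\omega$. The degree-$j$ component of the $t$-th factor of $e_\omega$ has squared norm $e^{-v_t}v_t^j/j!$, and the other factors have modulus one. Thus $\norm{(P_{t-1}-Q_t)e_\omega}^2\le v_t^2/2$. By~\eqref{eq:C},
\[
\norm{Te_\omega}^2\le\sum_tv_t^2\le\delta|\omega|^4 .
\]
Also $\norm{Te_\omega}\le1$, since $T$ is a projection. Therefore
\[
|\langle TF,e_\omega\rangle|\le\min\{1,\delta^{1/2}|\omega|^2\}\le\delta^{1/4}|\omega| .
\]

\noindent\textbf{(ii) Discarded eigenvectors.}
By Weyl's inequality and $\operatorname{Tr}G_t\le1$, at most $\theta^{-2}$ eigenvalues of $\hat G_t$ reach $2\theta^2$, so the cap in line~5 is inactive. With $\Pi=I-U_tU_t^\top$, it follows that $\norm{\Pi G_t\Pi}_{\mathrm{op}}\le3\theta^2$. Write $e_\omega=\alpha(\xi_{\le t})\beta(\xi_{>t})$ with $|\alpha|=|\beta|=1$. Since $(Q_t-P_t)F=u_t^\top\Pi m_t$,
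\[
\langle(Q_t-P_t)F,e_\omega\rangle=\E[u_t\bar\alpha]^\top\,\E[\Pi m_t\bar\beta].
\]
The first vector has length at most one, by Bessel's inequality. The second has length at most $\norm{\Pi G_t\Pi}_{\mathrm{op}}^{1/2}\le2\theta$, by Cauchy--Schwarz. Summing over $t$ gives the term $2n\theta$.
\end{proof}

\subsection{Main learning result}

\begin{thm}[Agnostic learning of the Barron class from bursts]\label{thm:main}
Under Assumption~\ref{ass:ou}, with $|Y_t|\le1$ and no other condition on $f$, Algorithm~\ref{alg} returns with probability at least $1-p$ a function $\hat f$ such that
\[
\norm{\hat f-f}_{L^2(\gamma)}\le\inf_{\norm g_{\cB}\le B}\norm{g-f}_{L^2(\gamma)}+\eps .
\]
The number of bursts, the running time and the cost of evaluating $\hat f$ are bounded by a fixed polynomial in $d,K,B,1/\eps,1/p$. Each burst has duration at most $CK\log(2B/\eps)$.
\end{thm}

\begin{proof}
The vectors $u_t(\xi')$ and $u_t(\xi'')$ depend only on the first $t$ entries of a twin, so they are independent. Each entry of $Y'Y''u_t(\xi')u_t(\xi'')^\top$ therefore has second moment at most one. No higher moments of the features are needed. As $u_t$ has at most $(d+1)\theta^{-2}$ entries,
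\[
\E\norm{\hat G_t-G_t}_F^2\le\frac{(d+1)^2}{N\theta^4}.
\]
By Markov's inequality and~\eqref{eq:par}, the hypothesis of Lemma~\ref{lem:res} holds with probability at least $1-p/3$.

On that event let $\norm g_{\cB}\le B$, and regard $g$ as a function of $\xi$. Integrating the lemma against the Fourier measure of $g$ gives
\[
|\langle F^\perp,g\rangle|\le(2n\theta+\delta^{1/4})B=\eps^2/9 .
\]
Since $F^\perp$ is an orthogonal projection of $F$,
\[
\norm{F^\perp}^2=\langle F^\perp,F-g\rangle+\langle F^\perp,g\rangle
\le\norm{F^\perp}\,\norm{f-g}_{L^2(\gamma)}+\eps^2/9 .
\]
Hence $\norm{F^\perp}\le\norm{f-g}_{L^2(\gamma)}+\eps/3$.

The vector $\hat c$ is unbiased for $c=\E[F\varphi_n]$, and $\E|\hat c-c|^2\le\theta^{-2}/N$. Outside a further event of probability $p/3$ we have $|\hat c-c|\le\eps/3$. Then $\norm{\hat F-F}\le\norm{F^\perp}+\eps/3$ and $\norm{\hat F}\le2$.

It remains to return to a function of $z$. Let $\bar f(z)=\E[\hat F\mid z(\xi)=z]$. Conditional expectation is a contraction, so $\norm{\bar f-f}_{L^2(\gamma)}\le\norm{\hat F-F}$. Because $\sum_tC_t=I$, for each fixed $z$ the arrays $\xi^j(z)$ are independent draws of $\xi$ given $z(\xi)=z$. Thus $\E\norm{\hat f-\bar f}_{L^2(\gamma)}^2\le4/M$, and this distance exceeds $\eps/3$ with probability at most $p/3$. Adding the three errors proves the inequality.

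All matrices have polynomial size, and evaluating $\varphi_n$ takes $n$ matrix--vector products. The longest burst lasts $(n-1)\delta/K\le K\log(1/\delta)+1$.
\end{proof}

\begin{cor}[A simulator from one trajectory]\label{cor:sim}
Let Assumption~\ref{ass:ou} hold for $f:\R^d\to\R^{D-d}$. Suppose that every coordinate of $f$ lies in $\cF(B)$, and that every coordinate of $Y_t$ has fourth moment at most one. From one trajectory observed on a regular grid, with duration, number of observations and running time polynomial in $D,K,B,1/\eps,1/p$, one obtains with probability at least $1-p$ a decoder $\hat\phi$ satisfying $\norm{\hat\phi-\phi}_{L^2(\gamma)}\le\eps$.
\end{cor}

\begin{proof}
Put $s=\eps/(4\sqrt D)$ and clip one coordinate of $Y_t$ at $\pm1/s$. Its conditional mean moves by at most $s$ in $L^2(\gamma)$, and so lies within $2s$ of a function of Barron norm at most $Bs^{-2}$. Apply Theorem~\ref{thm:main} to $s$ times the clipped reading, with accuracy $s^2$ and failure probability $p/(2D)$. After rescaling, this coordinate has error at most $4s$.

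To obtain the bursts, cut the trajectory into pieces separated by gaps of length $\ell\ge K$. The mutual information across a gap is $-\frac12\log\det(I-e^{-2\ell A})\le de^{-2\ell/K}$. By the Markov property, the chain rule and Pinsker's inequality, the choice $\ell=CK\log(dnN/p)$ puts the pieces within total variation $p/2$ of independent bursts.
\end{proof}

By stationarity, $\hat\phi(Z_t)$ reproduces $X_t$ on a new run with mean square error at most $\eps^2$ at every time. The second paragraph of the proof applies equally to Theorem~\ref{thm:main}.

\section{Hardness of Learning from Independent Landmarks}\label{sec:hard}

We now show that the labels $(b,\Lambda)$ cannot replace the bursts. The decoder below is switched off near the boundaries of a fine grid, so that its whole germ at a point depends on one number. Similar gating transfers discrete hardness to Gaussian inputs in~\cite{DV,CGKM}. Here we must also keep the gated function in $\cF(d^C)$.

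\begin{assumption}[Learning with errors]\label{ass:lwe}
Let $q\in[d^7,2d^7]$ be prime. Draw the entries of $s\in\Z^d$ and the errors $e_j$ independently from a rounded $N(0,d^2)$ law, conditioned to lie in $[-d^2,d^2]$. For uniform $a_j\in\Z_q^d$, no polynomial-time algorithm distinguishes the pairs $(a_j,\ a_j\cdot s+e_j\bmod q)$ from uniform pairs with constant advantage.
\end{assumption}

Up to the negligible conditioning, this is the standard assumption with a short secret~\cite{Regev,ACPS}.

Set $h=1/(qd)$ and $\kappa=d^{-6}$. Let $\nu:\R\to[0,1]$ be a smooth $1$-periodic bump of width $\kappa$, obtained by rescaling a fixed one. It equals one within $\kappa/4$ of the integers and vanishes beyond distance $\kappa/2$. Put $\nu_j(z)=\nu(z_j/h)$ and
\begin{equation}\label{eq:hard}
\chi=\prod_{j=1}^d(1-\nu_j),\qquad
c(z)=\tfrac12\cos\bigl(2\pi\,s\cdot\lfloor z/h\rfloor/q\bigr),\qquad f_s=c\,\chi .
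\end{equation}
Since $c$ is constant on each cell, $f_s$ is smooth with $\norm{f_s}_{C^3}\le d^C$. By Poisson summation, under $\gamma$ the law of $z$ modulo $qh=1/d$ is within $e^{-d}$ of uniform for large~$d$.

\begin{lem}\label{lem:member}
For large $d$ and $\max_j|s_j|\le d^2$, we have $f_s\in\cF(d^{15})$.
\end{lem}

\begin{proof}
The norm $\norm g_*=\int(1+h\kappa|\omega|)\,d|m|$ is submultiplicative, and $\norm g_{\cB}\le2d^{14}\norm g_*$. Let $\psi$ be a smooth $1$-periodic function that equals the fractional part wherever $\nu<1$, with $1-\psi'$ a rescaled bump of mass one and width $\kappa/2$. Then $f_s=\chi\operatorname{Re}\Psi$, where
\[
\Psi(z)=\tfrac12\,e^{2\pi is\cdot z/(qh)}\exp\Bigl(-\frac{2\pi i}q\sum_js_j\psi(z_j/h)\Bigr).
\]
For $l\ne0$, the $l$-th Fourier coefficients of $\nu$ and $\psi$ are at most $C\kappa(1+\kappa|l|)^{-3}$ and $C|l|^{-1}(1+\kappa|l|)^{-3}$. Hence $\norm{\nu_j}_*\le C$ and $\norm{\psi(z_j/h)}_*\le C\log d$. The second exponent in $\Psi$ has norm $O(d^3\log d/q)\le1$, and the plane wave has norm $1+2\pi\kappa|s|/q\le2$. Thus $\norm\Psi_*\le C$.

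Let $E_l$ be the $l$-th elementary symmetric polynomial in $\nu_1,\dots,\nu_d$, and let $\chi_J=\sum_{l<J}(-1)^lE_l$. Bonferroni's inequalities give $|\chi-\chi_J|\le E_J$. The $\nu_j$ are independent under $\gamma$, with second moments at most $2\kappa$. Writing $\lambda=d^2/\sqrt2$, we get for large $d$
\[
\norm{E_J}_{L^2(\gamma)}\le d^J(2\kappa)^{J/2}=\lambda^{-J},\qquad
\norm{\chi_J}_*\le\sum_{l<J}(Cd)^l\le2\lambda^{J-1}.
\]
Take the least $J\ge1$ with $\lambda^{-J}\le\eps$. Then $\chi_J\operatorname{Re}\Psi$ is within $\eps$ of $f_s$ and has Barron norm at most $Cd^{14}/\eps$.
\end{proof}

\begin{thm}[Drift and covariance labels do not suffice]\label{thm:hard}
Let $A=I$ and $D=d+1$. Consider all $f\in\cF(d^{15})$ with $\norm f_{C^3}\le d^C$, readings with $|Y_0|\le1$ and $|Y_0-f(Z_0)|\le d^{-4}$, and unbiased labels for $b$ and $\Lambda$ with mean square error at most $d^C$. Under Assumption~\ref{ass:lwe}, no algorithm running in time polynomial in $d$ can, on every such instance, use independent labelled landmarks to return with probability $2/3$ an efficiently evaluable $\hat f$ with $\norm{\hat f-f}_{L^2(\gamma)}\le1/10$.
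\end{thm}

\begin{proof}
For $f=f_s$, formula~\eqref{eq:ito} reads
\[
x=(z,c\chi),\qquad b=(-z,\ c\,\mathcal L\chi),\qquad
\Lambda=2\begin{pmatrix}I&c\nabla\chi\\ c\nabla\chi^\top&c^2|\nabla\chi|^2\end{pmatrix}.
\]
Only $c$ and $c^2$ depend on the secret. Given a pair $(a,y)$, draw $z\sim\gamma$ conditioned on $\lfloor z/h\rfloor\equiv a\pmod q$. This can be done coordinatewise by rejection, and $z$ is exponentially close to $\gamma$ in law. With $\alpha_l=\E\cos(2\pi le_1/q)=1-O(d^{-10})$, replace $c$ and $c^2$ by
\[
\frac{\cos(2\pi y/q)}{2\alpha_1}\qquad\text{and}\qquad\frac18\Bigl(1+\frac{\cos(4\pi y/q)}{\alpha_2}\Bigr).
\]
If $y=a\cdot s+e$, these estimates are unbiased by the symmetry of $e$, and their errors are $O(d^{-5})$. We have therefore produced admissible labelled landmarks for $f_s$, which belongs to the class by Lemma~\ref{lem:member}.

Run the supposed algorithm, clip $\hat f$ to $[-\frac12,\frac12]$, and estimate $\E[\hat f(z)Y_0]$ on fresh pairs. For $s\ne0$ we have $\norm{f_s}^2=\frac18+o(1)$. So when the algorithm succeeds, this correlation is at least $\norm{f_s}(\norm{f_s}-\frac1{10})-o(1)>0.08$. If the pairs are uniform, the correlation is zero for every $\hat f$. Thresholding at $0.04$ contradicts Assumption~\ref{ass:lwe}.
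\end{proof}

\noindent\textbf{Interpretation.}
Corollary~\ref{cor:sim} learns these same instances in polynomial time, from the same noisy readings. The lower bound also covers a net selected from a polynomial pool of independent landmarks, since the learner could make that selection itself. The functions $f_s$ are efficiently approximable by two-layer networks to every accuracy, but we do not claim that they are such networks of polynomial size.

\section{Hidden Charts and Metastable Dynamics}\label{sec:chart}

We now hide the latent coordinates and allow a nonlinear drift. In exchange, the learner may restart the system from states it has visited, as in the exploration mode of ATLAS.

Call $g:\R^d\to\R$ a \emph{smooth $(k,K)$-network} if $g(z)=g_0(z)+\sum_{j=1}^kg_j(w_j\cdot z)$, where $g_0$ is a polynomial of degree at most two, $|w_j|=1$, and
\[
g_j''(t)=\int e^{i\lambda t}\,dm_j(\lambda),\qquad
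\norm{\nabla^2g_0}_{\mathrm{op}}+\sum_j\int(1+|\lambda|)^3\,d|m_j|\le K .
\]
Networks with tanh, softplus or sine activations qualify, with $K$ polynomial in the width and the weights. The directions $w_j$ may be arbitrarily close to one another.

\begin{assumption}[Network Langevin system]\label{ass:lan}
We have $dZ_t=-\nabla V(Z_t)\,dt+dW_t$ and $X_t=\phi(Z_t)$. The potential $V$ and all coordinates of $\phi$ are smooth $(k,K)$-networks, and $|\nabla V(0)|\le K$. The decoder is injective, and the singular values of $D\phi$ lie in $[K^{-1},K]$ on $\R^d$. The learner knows $d,k,K$ and $x_0=\phi(0)$. From $x_0$ or any state returned earlier, it may start an independent burst of chosen duration and observe the ambient endpoint exactly.
\end{assumption}

\subsection{Navigation by the covariance}

The covariance measures short latent distances, as observed by Singer and Coifman~\cite{SC}. Levin~\cite{Levin} used parallel transport in the resulting metric to build coordinates from densely sampled data; see also~\cite{LOCA}. We transport a frame along a single steered path, so that no region has to be covered.

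\begin{lem}[Reading the model at chosen latent points]\label{lem:nav}
Under Assumption~\ref{ass:lan}, let $J$ targets of norm at most $S$ be given, and let $\eta\in(0,1)$. In time polynomial in $D,K,S,J,1/\eta,1/p$, using bursts of duration at most $\eta$, one can estimate $\phi(O^\top z)$ and $O\nabla V(O^\top z)$ within $\eta$ at every target $z$, with probability at least $1-p$. The orthogonal matrix $O$ is unknown but common to all targets.
\end{lem}

\begin{proof}
Let $r$ be a step length and put $L=D+K+S+\log(J/(rp))$. In this proof $\tilde O(\cdot)$ hides a factor $L^C$. Choose $r$ with $L^{C_0}r\le\eta$ for a sufficiently large absolute $C_0$; then $1/r$ can be taken polynomial. The second and third derivatives of $\phi$ and $V$ are $\tilde O(1)$.

We shall use polynomially many bursts, all from latent points of norm at most $2S+2$. By Gaussian tails and a union bound, outside an event of probability $p/4$ each burst of duration $\tau\le r^2$ from $z$ has latent displacement
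\begin{equation}\label{eq:disp}
e=W_\tau-\tau\nabla V(z)+\tilde O(\tau^{3/2}),\qquad |e|=\tilde O(\sqrt\tau).
\end{equation}
Each of the three further probabilistic estimates below is also given total failure probability $p/4$.

\smallskip
\noindent\textbf{(i) Local inner products.}
For a burst from $x$, the matrix $(X_\tau-x)(X_\tau-x)^\top/\tau$ has mean $\Lambda(x)+\tilde O(\sqrt\tau)$ and variance $\tilde O(1)$. With $\tau=r^4$, Chebyshev's inequality shows that polynomially many bursts give $\Lambda$ within $\tilde O(r^2)$ at every state where we need it. Its nonzero eigenvalues are at least $K^{-2}$. Inverting on the top $d$ eigenvectors thus gives the pseudoinverse $\Lambda^\dagger$ within $\tilde O(r^2)$.

Let $x=\phi(z)$ and $x'=\phi(z+e)$ with $|e|=\tilde O(r)$. Taylor's formula gives
\[
(x'-x)^\top\Lambda^\dagger(x)(x'-x)=|e|^2+e^\top D\phi(z)^\dagger D^2\phi(z)[e,e]+\tilde O(r^4).
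\]
Exchanging $x$ and $x'$ reverses the cubic term, up to $\tilde O(r^4)$. The average of the two expressions therefore measures $|e|^2$ within $\tilde O(r^4)$. By polarization, we can measure to the same accuracy the inner product of any two displacements among states at mutual distance $\tilde O(r)$.

\smallskip
\noindent\textbf{(ii) Local frames.}
At the $j$-th point of the path run $\lceil CL\rceil$ bursts of duration $r^2$, and let the columns of $E_j$ be their latent displacements. By the $\eps$-net theorem~\cite{HW}, a sample of $C(d+\log(1/p'))$ standard Gaussian vectors meets every halfspace $\{g:u\cdot g\ge1\}$, $|u|=1$, with probability $1-p'$. With~\eqref{eq:disp}, we may therefore assume that
\begin{equation}\label{eq:prog}
\text{for every unit vector $u$, some column $e$ of $E_j$ has }u\cdot e\ge r/2 .
\end{equation}
In particular $\sigmin(E_j)\ge r/2$.

Factor the best positive semidefinite rank-$d$ approximation of the measured Gram matrix as $\hat E_j^\top\hat E_j$. For matrices with $d$ rows, the Procrustes bound~\cite[Lemma~5.4]{Tu} states that
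\[
\min_{O\text{ orthogonal}}\norm{\hat E-OE}_F\le2\norm{\hat E^\top\hat E-E^\top E}_F/\sigmin(E).
\]
Hence $\hat E_j=O_jE_j+\tilde O(r^3)$ for an orthogonal $O_j$. For a nearby displacement $e$, let $\lambda_j(e)$ be $(\hat E_j^\dagger)^\top$ applied to the measured vector $E_j^\top e$. Since $\hat E_j^\dagger=E_j^\dagger O_j^\top+\tilde O(r)$,
\begin{equation}\label{eq:loc}
\lambda_j(e)=O_je+\tilde O(r^3).
\end{equation}

\noindent\textbf{(iii) Transport and steering.}
The next point of the path will be one of these burst endpoints. Applying $\lambda_j$ columnwise, the orthogonal polar factor of $\lambda_j(E_{j+1})\hat E_{j+1}^\dagger$ equals $O_jO_{j+1}^\top+\tilde O(r^2)$. Let $T_j$ be the product of the first $j$ such factors. Errors in a product of orthogonal matrices add, so
\[
T_j=O_0O_j^\top+\tilde O(jr^2).
\]
Start from the estimated position $\hat z_0=0$. Choose the column $e$ of $E_j$ for which $\hat z_{j+1}=\hat z_j+T_j\lambda_j(e)$ is closest to the target, and move to the corresponding endpoint.

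The matrix $T_jO_j$ is orthogonal. By~\eqref{eq:prog} and~\eqref{eq:loc}, the estimated distance to the target drops by at least $r/4$ at each step until it is $\tilde O(r)$. We stop then, after at most $4S/r$ steps. Throughout, $T_jO_j=O_0+\tilde O(r)$, so each step adds $\tilde O(r^2)$ to the error in position. The true position $z_j$ therefore satisfies $\hat z_j=O_0z_j+\tilde O(r)$. By induction this also keeps the path in the ball used above. The final state equals $\phi(O_0^\top z)+\tilde O(r)$.

\smallskip
\noindent\textbf{(iv) The drift.}
At the final state, average $-T_j\lambda_j(e)/r^2$ over $\lceil r^{-4}\rceil$ fresh bursts of duration $r^2$. The average of $W_{r^2}/r^2$ is $\tilde O(r)$. By~\eqref{eq:disp} and~\eqref{eq:loc}, the result is
\[
T_jO_j\nabla V(z_j)+\tilde O(r)=O_0\nabla V(O_0^\top z)+\tilde O(r).
\]
Using the same $E_0$ and $\hat E_0$ for every target makes $O=O_0$ common to all of them.
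\end{proof}

\subsection{Recovering a network from approximate values}

The Fourier transform of a two-layer network lives on finitely many lines. A random projection to the plane is bi-Lipschitz on their union, however small the angles between them. This allows us to isolate frequencies by a two-dimensional filter. We then read each frequency from a phase derivative, as in sparse Fourier algorithms~\cite{LWC}. Write $B_R$ for the ball of radius $R$ about the origin.

\begin{lem}[Spectra on lines]\label{lem:lines}
Let $H(z)=\int e^{i\omega\cdot z}\,dm(\omega)$, where $m$ is carried by $k$ lines through the origin and $\int(1+|\omega|)^3\,d|m|\le K$. From values of $H$ with arbitrary errors at most $\eta$, one can compute with probability at least $1-p$ a finite sum of plane waves $\hat H$ with $\norm{\hat H-H}_{C^2(B_R)}\le\eps$. The evaluation points are chosen in advance. Their number and norms, $1/\eta$ and the running time are polynomial in $d,k,K,R,1/\eps,1/p$.
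\end{lem}

\begin{proof}
Let $G\in\R^{2\times d}$ be standard Gaussian. Differences of points on the lines lie in at most $k^2$ planes. On each plane $G$ acts as a $2\times2$ Gaussian matrix, whose least singular value is below $t$ with probability at most $Ct$~\cite{Edelman}. Set $\beta=C(k^2+d)/p$. With probability at least $1-p$,
\begin{equation}\label{eq:bilip}
\norm G\le\beta,\qquad|\omega-\omega'|\le\beta\,|G(\omega-\omega')|\quad\text{for all $\omega,\omega'$ on the lines.}
\end{equation}

Fix a smooth $\psi\ge0$ supported in $[-1,1]^2$ whose integer translates sum to one. For $0<\ell\le1$ and $c\in\Z^2$, let $dm_c=\psi(G\omega/\ell-c)\,dm$ and $H_c(z)=\int e^{i\omega\cdot z}\,dm_c$. Then $H=\sum_cH_c$ and $\sum_c\norm{m_c}\le K$. Writing $\psi(u)=\int e^{iu\cdot y}\check\psi(y)\,dy$, we have
\[
H_c(z)=\int_{\R^2}H(z+G^\top y/\ell)\,e^{-ic\cdot y}\,\check\psi(y)\,dy .
\]
Keep only the cells with $\ell|c|\le\Omega$, where $\Omega\ge4$. The kernel $\check\psi$ is a Schwartz function, and $H$ has derivatives bounded by $K$ up to order three. Riemann sums in the plane and finite differences thus give, at cost polynomial in the parameters and in $\Omega/\ell$ and $1/\eta'$, estimates $a_c$ and $v_c$ within $\eta'$ of
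\[
H_c(0)=\int dm_c\qquad\text{and}\qquad-i\nabla H_c(0)=\int\omega\,dm_c .
\]
Put $\Omega'=2\beta\Omega$. Let $\omega_c$ minimize $|v_c-a_c\omega|$ over real vectors with $|\omega|\le\Omega'$, and set $\hat H(z)=\sum_ca_ce^{i\omega_c\cdot z}$.

The omitted cells carry only frequencies with $|\omega|\ge\Omega/(2\beta)$. By the third moment bound, they contribute at most $CK\beta/\Omega$ in $C^2$.

For a retained cell, \eqref{eq:bilip} shows that the support of $m_c$ lies in $\{|\omega|\le\Omega'\}$ and has diameter at most $3\beta\ell$. Pick $\omega^*$ in that support, or $\omega^*=0$ if it is empty. Then
\[
|v_c-a_c\omega^*|\le\Delta_c:=3\beta\ell\norm{m_c}+2\Omega'\eta' .
\]
Minimality gives $|a_c|\,|\omega_c-\omega^*|\le2\Delta_c$. So the frequency can be wrong only when the amplitude is small. On $\{|\omega|\le\Omega'\}$, the map $\omega\mapsto e^{i\omega\cdot z}$ is Lipschitz into $C^2(B_R)$ with constant $CR\Omega'^2$. Comparing both functions with $a_ce^{i\omega^*\cdot z}$, we obtain
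\[
\norm{H_c-a_ce^{i\omega_c\cdot z}}_{C^2(B_R)}\le CR\Omega'^2\Delta_c .
\]
Summing over the cells,
\[
\norm{\hat H-H}_{C^2(B_R)}\le\frac{CK\beta}\Omega+CR\Omega'^2\Bigl(K\beta\ell+\frac{\Omega^2}{\ell^2}\,\Omega'\eta'\Bigr).
\]
Choose $\Omega$, then $\ell$, then $\eta'$, so that each term is at most $\eps/3$.
\end{proof}

\subsection{From bursts to passage times}

\begin{thm}[Chart and potential in polynomial time]\label{thm:chart}
Under Assumption~\ref{ass:lan}, normalize $V(0)=0$. With a number of bursts and a running time polynomial in $D,k,K,R,1/\eps,1/p$, each burst lasting at most $\eps$, one can compute explicit smooth functions $\hat\phi$ and $\hat V$ with the following property. With probability at least $1-p$, there is an orthogonal matrix $O$ such that
\[
\norm{\hat\phi-\phi\circ O^\top}_{C^2(B_R)}\le\eps,\qquad
\norm{\hat V-V\circ O^\top}_{C^2(B_R)}\le\eps .
\]
\end{thm}

\begin{proof}
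Let $g$ be $V\circ O^\top$ or a coordinate of $\phi\circ O^\top$, where $O$ comes from Lemma~\ref{lem:nav}. This matrix is determined by the first frame, so it is independent of the projections drawn in Lemma~\ref{lem:lines}. The function $g$ is again a smooth $(k,K)$-network. In its representation,
\[
\nabla^2g(z)=\nabla^2g_0+\sum_jg_j''(w_j\cdot z)\,w_jw_j^\top ,
\]
so every entry of the Hessian satisfies the hypothesis of Lemma~\ref{lem:lines}.

Third derivatives are bounded. Finite differences of the estimates in Lemma~\ref{lem:nav} therefore give $\nabla g(0)$, and $\nabla^2g$ at the required points, to any inverse polynomial accuracy. Call the first estimate $\hat v$. Apply Lemma~\ref{lem:lines} to each of the $(D+1)d^2$ entries with accuracy $\eps'$, sharing the failure probability among them, and let $\hat H$ be the resulting matrix for~$g$. Define
\[
\hat g(z)=g(0)+\hat v\cdot z+\operatorname{Re}\int_0^1(1-t)\,z^\top\hat H(tz)\,z\,dt .
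\]
The value $g(0)$ is known and the integral is elementary. Taylor's formula expresses $g$ in the same way. Differentiating the difference twice shows that
\[
\norm{\hat g-g}_{C^2(B_R)}\le Cd^2R^2\bigl(\eps'+|\hat v-\nabla g(0)|\bigr),
\]
and an inverse polynomial choice of the two errors completes the proof.
\end{proof}

Rotate the latent space so that $O=I$. Let $\hat Z$ solve $d\hat Z=-\nabla\hat V(\hat Z)\,dt+dW$, and put $\hat X=\hat\phi(\hat Z)$. For a smooth domain $U\subset B_R$, let $\tau_V(U)$ be the mean exit time of $Z$ from $U$, started from the density proportional to $e^{-2V}\mathbf 1_U$. Define $\tau_{\hat V}(U)$ likewise.

\begin{cor}[Paths and mean exit times]\label{cor:mfpt}
On the event of Theorem~\ref{thm:chart}:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Start both processes at the same point of $B_R$ and stop them when the latent state leaves $B_R$. They can be coupled so that $\sup_{t\le T}|\hat X_t-X_t|\le\eps$ with probability at least $1-\eps\sqrt T/2$.
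\item For every smooth domain $U\subset B_R$, we have $e^{-8\eps}\le\tau_{\hat V}(U)/\tau_V(U)\le e^{8\eps}$.
\end{enumerate}
\end{cor}

\begin{proof}
\textbf{(i)} By Girsanov's theorem the stopped latent laws have relative entropy at most $\eps^2T/2$. By Pinsker's inequality they can be coupled to agree with the stated probability. Now apply the two decoders.

\textbf{(ii)} The mean exit time solves $\frac12\Delta u-\nabla V\cdot\nabla u=-1$ in $U$, with zero boundary values. Dirichlet's principle gives
\[
\tau_V(U)=\sup_{0\le g\in H^1_0(U),\ g\ne0}\ \frac{2\bigl(\int_Ug\,e^{-2V}\bigr)^2}{\int_Ue^{-2V}\,\int_U|\nabla g|^2e^{-2V}} .
\]
Replacing $V$ by $\hat V$ changes each of the four factors by at most $e^{\pm2\eps}$.
\end{proof}

\section{Discussion and Future Work}\label{sec:disc}

For two-layer models, observed dynamics can remove both the statistical and the computational cost of the latent dimension. With Gaussian latent dynamics and observed coordinates, passive data suffice for the entire Barron class. Under a standard cryptographic assumption, this gain is lost if the data are reduced to noisy drift and covariance labels at independent points. The covariance regains its value when the landmarks are linked: in Lemma~\ref{lem:nav} it carries a coordinate frame across the manifold.

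The results have clear limits. The polynomials have high degree, and we have neither optimized them nor run experiments. Theorem~\ref{thm:main} uses bursts as long as a logarithmic multiple of the relaxation time. Theorem~\ref{thm:chart} uses short bursts, but it steers them a polynomial distance beyond $B_R$ and needs the model to be exact there. It returns a decoder and a latent SDE, but no encoder for new ambient points. Neither theorem covers a state-dependent latent covariance, or gradient descent on the objective of~\cite{HY}.

\medskip
\noindent\textbf{Future work.}
Lemma~\ref{lem:res} relies on independent increments, and it is open whether passive bursts suffice for a general strongly convex latent potential. It is also open whether Theorem~\ref{thm:hard} holds for decoders that are exactly two-layer networks of polynomial size. Finally, one would like to know whether training a recurrent network on pairs of burst endpoints finds the features that Algorithm~\ref{alg} computes spectrally.

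\begin{thebibliography}{99}\small

\bibitem{ACPS} B.~Applebaum, D.~Cash, C.~Peikert, and A.~Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. \emph{CRYPTO}, 2009.

\bibitem{Bakshi} A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell, and E.~Tang. Learning the closest product state. \emph{STOC}, 2025.

\bibitem{Barron} A.~R. Barron. Approximation and estimation bounds for artificial neural networks. \emph{Machine Learning} 14, 1994.

\bibitem{BMOS} N.~Bshouty, E.~Mossel, R.~O'Donnell, and R.~Servedio. Learning DNF from random walks. \emph{J. Comput. System Sci.} 71, 2005.

\bibitem{CGKM} S.~Chen, A.~Gollakota, A.~Klivans, and R.~Meka. Hardness of noise-free learning for two-hidden-layer neural networks. \emph{NeurIPS}, 2022.

\bibitem{CKM} S.~Chen, A.~Klivans, and R.~Meka. Efficiently learning one hidden layer ReLU networks from queries. \emph{NeurIPS}, 2021.

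\bibitem{CLL} S.~Chen, J.~Li, and Y.~Li. Learning (very) simple generative models is hard. \emph{NeurIPS}, 2022.

\bibitem{Cramer} M.~Cramer et al. Efficient quantum state tomography. \emph{Nat. Commun.} 1, 2010.

\bibitem{CM} M.~Crosskey and M.~Maggioni. ATLAS: a geometric approach to learning high-dimensional stochastic systems near manifolds. \emph{Multiscale Model. Simul.} 15, 2017.

\bibitem{DV} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021.

\bibitem{DDWZ} I.~Diakonikolas, J.~Diakonikolas, P.~Wang, and N.~Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

\bibitem{DKKTZ} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostically learning multi-index models with queries. \emph{FOCS}, 2024.

\bibitem{Edelman} A.~Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.} 9, 1988.

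\bibitem{FVD} M.~Fornasier, J.~Vyb\'iral, and I.~Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. \emph{Inf. Inference} 10, 2021.

\bibitem{GMM} J.~Gaitonde, A.~Moitra, and E.~Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. \emph{STOC}, 2025.

\bibitem{HW} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.

\bibitem{HY} S.~Hill and F.~X.-F. Ye. Geometric regularization of autoencoders via observed stochastic dynamics. arXiv:2604.16282, 2026.

\bibitem{KM} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.} 22, 1993.

\bibitem{LWC} D.~Lawlor, Y.~Wang, and A.~Christlieb. Adaptive sub-linear time Fourier algorithms. \emph{Adv. Adapt. Data Anal.} 5, 2013.

\bibitem{Levin} D.~N. Levin. Using state space differential geometry for nonlinear blind source separation. arXiv:cs/0612096, 2006.

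\bibitem{Liu} A.~Liu. Provably extracting the features from a general superposition. Preprint, 2025.

\bibitem{Os} I.~V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33, 2011.

\bibitem{LOCA} E.~Peterfreund, O.~Lindenbaum, F.~Dietrich, T.~Bertalan, M.~Gavish, I.~G. Kevrekidis, and R.~R. Coifman. Local conformal autoencoder for standardized data coordinates. \emph{Proc. Natl. Acad. Sci. USA} 117, 2020.

\bibitem{Regev} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56, 2009.

\bibitem{SC} A.~Singer and R.~R. Coifman. Non-linear independent component analysis with diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 25, 2008.

\bibitem{SZB} M.~J. Song, I.~Zadik, and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.

\bibitem{Tu} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht. Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}, 2016.

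\bibitem{YYM} F.~X.-F. Ye, S.~Yang, and M.~Maggioni. Nonlinear model reduction for slow--fast stochastic systems near unknown invariant manifolds. \emph{J. Nonlinear Sci.} 34, 2024.

\end{thebibliography}
\end{document}
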